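# The critical path length for estimating a Markov chain transition matrix from many nonstationary sample paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leskelä and Dreveton proved that the transition matrix pooled from $M$ sample paths of length $T$ is consistent under a length condition that grows like the inverse of the smallest stationary probability and does not relax as $M$ grows. We study how far this condition can be improved. For identically distributed paths with pseudo-spectral gap at least $\gamma\le 1/2$, we find the critical length, including its leading constant. Above it the empirical matrix is uniformly consistent, and below it no estimator is. The result holds for large ensembles in which $T$ and $1/\gamma$ are negligible on a logarithmic scale, under a mild lower bound on the permitted number of states. For general chains the critical length does not depend on $M$. For reversible chains it decreases with $\log M$ according to the large deviations of a biased random walk. The main tool is a nonasymptotic inequality showing that this walk is extremal, to leading exponential order, for reaching large sets early. Finally, for slightly heterogeneous paths with bounded average initial divergence, we show that the order of the original condition cannot be improved.

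## 1 Introduction

The transition matrix of a finite Markov chain is usually estimated by normalising transition counts. The asymptotic theory goes back to Anderson and Goodman (1957) and Billingsley (1961). For one long path, Wolfer and Kontorovich (2021) found the sample complexity up to logarithmic factors in terms of the smallest stationary probability and the pseudo-spectral gap of Paulin (2015). Chan, Ding and Li (2021) related it to cover times.

Leskelä and Dreveton (2026) consider $M$ independent, possibly heterogeneous paths of length $T$. Their consistency theorem requires

$$
T'\gg \frac{\eta}{\bar\pi_{\min}},\qquad T'=\frac{\gamma T}{1+1/(\gamma T)}. \tag{1.1}
$$

Here $\gamma$ is the smallest pseudo-spectral gap, $\eta$ is the average Rényi divergence of the initial distributions from equilibrium, and $\bar\pi_{\min}$ is the smallest averaged stationary probability. The number of paths does not appear in (1.1). This leaves open whether many paths can make up for short ones.

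We answer this question for large ensembles of identically distributed paths whose stationary probabilities are at least $e^{-\zeta}$. Under assumptions (2.1) and (3.3) below, estimation has a sharp threshold in $T$. Suppose, for instance, that $\gamma\to0$, that $\log M$ is of order $\zeta$, and that the logarithm of the state count is negligible. Then the thresholds for general and for reversible chains are

$$
T_{\rm all}\sim\frac{\eta+\zeta}{\gamma},\qquad
T_{\rm rev}\sim\frac{\big(\sqrt{\log M+\eta}-\sqrt{\log M-\zeta}\big)^2}{2\gamma}.
$$

Both are linear in $\zeta$, whereas (1.1) is exponential. For large state spaces, the reversible threshold has a second branch. We also show that an arbitrarily small heterogeneity can restore the exponential requirement.

The reversible case needs a lower bound, with the exact exponent, on the probability that a chain reaches a set long before it mixes. Carne (1985) and Varopoulos (1985) bound early transition probabilities from above. Mossel, Oleszkiewicz and Sen (2013) bound them from below under a modified log-Sobolev inequality. Rivera, Sauerwald and Sylvester (2023) use the few walks that mix early to determine multiple cover times, up to constants, on several graph families. Our inequality assumes only reversibility and a spectral gap. At its two extremes, its constants are those of the spectral diameter bound (Chung, Faber and Manteuffel, 1994) and of cutoff on Ramanujan graphs (Lubetzky and Peres, 2016). To our knowledge, the sharp bound between these extremes and the resulting estimation thresholds are new.

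The proof borrows three ideas: comparing Dirichlet forms of powers, as in the Stroock–Varopoulos inequality (see Mossel et al., 2013); the approachability principle of Blackwell (1956); and classical Chebyshev acceleration (see Saldi, 2024).

Section 2 defines the model, Section 3 states the results, and Section 4 discusses open questions. Appendix A contains the proofs.

## 2 Model description

We observe an array $(X_{m,t})$, with $1\le m\le M$ and $0\le t\le T$, taking values in a finite set $\Omega$. Its rows are independent. Except in Section 3.3, each row is an irreducible aperiodic Markov chain with transition matrix $P$, initial distribution $\mu$ and stationary distribution $\pi$.

Let $N_{x,y}$ count the transitions from $x$ to $y$, and put $N_x=\sum_yN_{x,y}$. The *empirical transition matrix* is $\hat P(x,y)=N_{x,y}/N_x$, with a uniform row when $N_x=0$. Errors are measured in the norm $\|A\|_\infty=\max_x\sum_y|A(x,y)|$.

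Let $\Pi$ be the matrix whose rows all equal $\pi$, and let $\|\cdot\|$ denote the norm and operator norm of $L^2(\pi)$. The pseudo-spectral gap and the Rényi divergence are

$$
\gamma(P)=\max_{k\ge1}\frac{1-\|P^k-\Pi\|^2}{k},\qquad D_2(\mu\|\pi)=\log\sum_x\frac{\mu(x)^2}{\pi(x)}.
$$

Fix parameters satisfying

$$
0<\gamma\le\tfrac12,\qquad 1\le\eta\le\zeta,\qquad 4\zeta/\gamma\le d\le e^\zeta. \tag{2.1}
$$

Let $\mathcal C_{\rm all}$ be the class of models with

$$
|\Omega|\le d,\qquad \gamma(P)\ge\gamma,\qquad \min_x\pi(x)\ge e^{-\zeta},\qquad D_2(\mu\|\pi)\le\eta,
$$

and let $\mathcal C_{\rm rev}$ be its reversible subclass. The upper bounds on $\eta$ and $d$ in (2.1) lose no generality. In particular, $\eta=\zeta$ permits every initial distribution. The minimax risk of a class $\mathcal C$ is

$$
R(\mathcal C)=\max_{|\Omega|\le d}\ \inf_{\check P}\ \sup_{(P,\mu)\in\mathcal C\text{ on }\Omega}\mathbb E\|\check P-P\|_\infty ,
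$$

where the infimum runs over all estimators.

## 3 Main results

Section 3.1 gives the hitting inequality, Section 3.2 the estimation thresholds, and Section 3.3 the heterogeneous example.

### 3.1 Nonasymptotic hitting bounds

Put $\theta=\operatorname{artanh}\sqrt\gamma$. A $\pm1$ step with mean $\sqrt\gamma$ has logarithmic moment generating function

$$
\psi(a)=\log\frac{\cosh(\theta+a)}{\cosh\theta}.
$$

For real $T,\ell>0$, define

$$
\Lambda(T,\ell)=2\theta\,\inf_{a>0}\frac{T\psi(a)+\ell}{a}. \tag{3.1}
$$

The infimum is the distance at which the Chernoff bound for $T$ such steps equals $e^{-\ell}$. The factor $2\theta$ is the change in logarithmic stationary mass per unit distance. Write $\tau_A=\min\{t\ge0:X_t\in A\}$.

**Theorem 3.1.** *For every $0<\delta\le\frac12$ there is a constant $C_\delta$, depending only on $\delta$, with the following property. Let $0<\gamma\le\frac12$, let $P$ be reversible with $\gamma(P)\ge\gamma$, and let $\pi(A)\ge\delta$. Then, for all $T>0$ and $\ell\ge C_\delta$,*

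$$
\pi\big\{x:\ \mathbb P_x(\tau_A\le T)<e^{-\ell}\big\}\le C_\delta\,e^{-(1-\delta)\Lambda(T,\ell)}. \tag{3.2}
$$

*Conversely, for all $0<\gamma\le\frac12$ and $T,\ell>0$, there are such a chain and a set with $\pi(A)=5/7$ for which the left side is at least $e^{-\Lambda(T,\ell)}/41$.*

Applying the theorem from both ends of a path gives a bound for rare targets.

**Corollary 3.2.** *Let $P$ and $\delta$ be as in Theorem 3.1. There is a constant $C'_\delta$, depending only on $\delta$, such that the following holds. If $\ell\ge C'_\delta$ and the distributions $\mu,\nu$ satisfy*

$$
D_2(\mu\|\pi)+D_2(\nu\|\pi)+C'_\delta\le(1-\delta)\Lambda(T,\ell),
$$

*then*

$$
\sum_{0\le t\le T}\sum_y\frac{\mu P^t(y)\,\nu(y)}{\pi(y)}\ge\frac14e^{-\ell}.
$$

### 3.2 Consistency thresholds in large-scale regimes

We now let all parameters vary along a sequence. For positive quantities, $a\ll b$ means $a/b\to0$. Put $\ell=\log M-\zeta$ and assume

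$$
\log(T/\gamma)\ll\min\{\eta+\zeta-\log d,\ \ \ell-\log d\}. \tag{3.3}
$$

In particular, $Me^{-\zeta}/d$ exceeds every fixed power of $T/\gamma$. Stationary paths would therefore supply ample data, and the only obstacle is the initialisation.

Let $T_*(z,\ell)$ be the unique solution $T$ of $\Lambda(T,\ell)=z$, and define

$$
T_{\rm rev}=\max\big\{T_*(\eta+\zeta,\ \ell),\ \ T_*(\eta+\zeta-\log d,\ \ell-\log d)\big\}. \tag{3.4}
$$

**Theorem 3.3 (Reversible chains).** *Assume (2.1) and (3.3), and fix $0<\varepsilon<1$.*

1. *If $T\ge(1+\varepsilon)T_{\rm rev}$, then $\sup_{\mathcal C_{\rm rev}}\mathbb E\|\hat P-P\|_\infty\to0$.*
2. *If $T\le(1-\varepsilon)T_{\rm rev}$, then $R(\mathcal C_{\rm rev})\ge1-\sqrt\gamma-o(1)$.*

The first term in (3.4) comes from a single remote state. The second comes from a block of about $d$ rare states with dense rows. Such a block has more stationary mass and hence lies closer, but each of its states must be visited about $d$ times.

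Without reversibility, the threshold is

$$
T_{\rm all}=\frac{\eta+\zeta}{-\log(1-\gamma)}.
$$

**Theorem 3.4 (General chains).** *Assume (2.1) and (3.3), and fix $0<\varepsilon<1$.*

1. *If $T\ge(1+\varepsilon)T_{\rm all}$, then $\sup_{\mathcal C_{\rm all}}\mathbb E\|\hat P-P\|_\infty\to0$.*
2. *If $T\le(1-\varepsilon)T_{\rm all}$, then $R(\mathcal C_{\rm all})\ge1-\gamma$ eventually.*

The first part follows from the usual $L^2$ mixing estimate. The second shows that no number of additional paths improves on it.

**Remark 3.5 (Explicit forms).** If $\ell\ll z$, then $T_*(z,\ell)\sim z/(2\theta\sqrt\gamma)$. If $\ell\ge z\log 2/(2\theta)$, then $T_*(z,\ell)=z/(2\theta)$. If $\gamma\to0$ and $\ell\ll T$, expanding $\psi$ at zero gives $\Lambda(T,\ell)\sim2\gamma T+\sqrt{8\gamma T\ell}$. Consequently,

$$
T_*(z,\ell)\sim\frac{(\sqrt{z+\ell}-\sqrt\ell)^2}{2\gamma}\qquad\text{when }\gamma\to0\text{ and }\ell\ll z/\sqrt\gamma .
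$$

**Example 3.6 (Both branches occur).** Let $\eta=\zeta$, $\log M\sim2\zeta$ and $\log d\sim\alpha\zeta$ with $0<\alpha<1$. Let $\gamma\to0$ with $\log(1/\gamma)\ll\zeta$. Over this class, (1.1) asks for $\gamma T\gg\zeta e^\zeta$. In contrast, $\gamma T_{\rm all}\sim2\zeta$ and

$$
\gamma T_{\rm rev}\sim\frac\zeta2\max\Big\{(\sqrt3-1)^2,\ (\sqrt{3-2\alpha}-\sqrt{1-\alpha})^2\Big\}.
$$

The state count has no leading-order effect until $\alpha=12\sqrt3-20\approx0.785$, where the second branch takes over.

### 3.3 Heterogeneous rows

Now let row $m$ have its own $P_m$, $\mu_m$ and $\pi_m$, and let $P$ be a target matrix. Following Leskelä and Dreveton (2026), put

$$
\Delta_\infty=\max_m\|P_m-P\|_\infty,\quad \bar\pi_{\min}=\min_x\frac1M\sum_m\pi_m(x),\quad \eta=\frac1M\sum_mD_2(\mu_m\|\pi_m).
$$

They prove that $\hat P$ is consistent if (1.1) holds, $\Delta_\infty\to0$, and $MT'\gg|\Omega|\log|\Omega|/\bar\pi_{\min}$.

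**Theorem 3.7.** *Let $n\ge1$ be an integer, $0<\gamma\le1/10$ and $\gamma T\le n/30$. Let $M\le e^n$ be a multiple of $3n$. There are two ensembles of reversible chains on the same $n+2$ states, each with its own target matrix, such that*

$$
\min_m\gamma(P_m)\ge\gamma,\qquad \eta\le1,\qquad \bar\pi_{\min}\ge\frac1{8n},\qquad\Delta_\infty\le10\gamma,
$$

*and every estimator satisfies $\mathbb E\|\check P-P\|_\infty\ge0.45$ for at least one of them.*

Take $n\to\infty$, $\gamma\to0$, $M=3n^3$ and $T=\lfloor n/(30\gamma)\rfloor$. The other two consistency conditions then hold, and $T'\ge c\eta/\bar\pi_{\min}$ for a universal $c>0$, yet estimation is impossible. So the order of (1.1) is optimal at bounded $\eta$ in the heterogeneous model.

## 4 Conclusions

In the regimes studied here, the length needed to overcome a nonstationary start depends on the structure of the ensemble. Heterogeneous paths may need $\gamma T$ of order $1/\bar\pi_{\min}$. Identically distributed paths need only its logarithm. Reversible ones can be shorter still, at the exchange rate between number and length given by (3.4).

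We have not determined the width of the threshold window, or the thresholds when (3.3) fails. It is also open whether the factor $1-\delta$ in (3.2) can be removed at the cost of a prefactor polynomial in $\Lambda$ and $\ell$.

## A Proofs

Section A.1 collects notation. Section A.2 proves the central exit-time estimate, and Section A.3 constructs the extremal chains. Section A.4 deduces the main results, using two auxiliary lemmas from Section A.5.

### A.1 Notation

Put $v=\sqrt\gamma$, $p=(1+v)/2$, $q=(1-v)/2$ and $\rho=\sqrt{1-\gamma}$. Then

$$
\rho=2\sqrt{pq}=\operatorname{sech}\theta,\qquad p/q=e^{2\theta},\qquad e^{\psi(a)}=pe^a+qe^{-a},\qquad v\le\theta\le\min\{2v,1\}.
$$

The inequality $\|P-\Pi\|\le\rho$ implies $\gamma(P)\ge\gamma$. For reversible $P$ the two are equivalent.

The function $\Lambda$ is nondecreasing, concave and homogeneous of degree one in $(T,\ell)$. Since $va\le\psi(a)\le\min\{a,va+a^2/2\}$,

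$$
2\theta vT\le\Lambda(T,\ell)\le2\theta\min\{T,\ vT+\sqrt{2T\ell}\}. \tag{A.1}
$$

The derivative $\psi'(a)=\tanh(\theta+a)$ is positive and concave, so $\psi(ca)\le c^2\psi(a)$ for $c\ge1$. Substituting in (3.1) gives

$$
\Lambda(c^2T,\ell)\ge c\,\Lambda(T,\ell),\qquad c\ge1. \tag{A.2}
$$

In particular, $T_*$ is well defined.

### A.2 Early exits from small sets

Throughout this section, $P$ is reversible with $\|P-\Pi\|\le\rho$, and $0<\epsilon\le1/10$. Write $\sigma_B=\tau_{B^c}$.

**Lemma A.1.** *Let $\pi(B)\le\epsilon/2$ and $a>0$. Put $h(x)=\mathbb E_xe^{-\psi(a)\sigma_B}$ and $\beta=(1-\epsilon)^2\theta/a$. Then*

$$
\sum_{x\in B}\pi(x)h(x)^{-2\beta}\le16\epsilon^{-2}\pi(B).
$$

*Proof.* Assume $B\ne\emptyset$. Put $b=\pi(B)$, $f=h^{-\beta}$ and $N=\sum_B\pi f^2$. Note that $f\ge1$, and that $f=h=1$ off $B$. Let $Q(x,y)=\pi(x)P(x,y)$, and let $\mathcal E(f,g)=\langle f,(I-P)g\rangle_\pi$ be the Dirichlet form.

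Write $\sum'$ for a sum over ordered pairs $(x,y)\notin B^c\times B^c$. Define

$$
\omega_{xy}=\Big|\log\frac{f(x)}{f(y)}\Big|,\qquad W_{xy}=Q(x,y)f(x)f(y),\qquad Z=\sum\nolimits'W_{xy},\qquad N'=\sum\nolimits'W_{xy}\cosh\omega_{xy}.
$$

By symmetry of $Q$, we have $N'=N+Q(B^c\times B)\in[N,N+b]$. Define $\bar\omega\ge0$ by $\cosh\bar\omega=N'/Z$. Then

$$
\mathcal E(f,f)=N'-Z=N'(1-\operatorname{sech}\bar\omega). \tag{A.3}
$$

(i) We first show that $\bar\omega\le(1-\epsilon)\theta$. On $B$ we have $Ph=e^{\psi(a)}h$. The function $h^{-2\beta-1}-1$ vanishes off $B$, so

$$
-\mathcal E(h^{-2\beta-1},h)=(e^{\psi(a)}-1)\sum_B\pi\,(f^2-h)\le(e^{\psi(a)}-1)N'.
$$

With $r=1+1/\beta$, the left side equals $\sum'W_{xy}(\cosh r\omega_{xy}-\cosh\omega_{xy})$.

The map $\cosh\omega\mapsto\cosh r\omega$ is convex, because its derivative $r\sinh(r\omega)/\sinh\omega$ increases in $\omega$. By Jensen's inequality, the left side is therefore at least $Z\cosh r\bar\omega-N'$. Hence

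$$
\frac{\cosh r\bar\omega}{\cosh\bar\omega}\le e^{\psi(a)}. \tag{A.4}
$$

Put $\theta'=(1-\epsilon)\theta$, so that $r\theta'=\theta'+a/(1-\epsilon)$. Since $\tanh$ is increasing and concave on $[0,\infty)$,

$$
\log\frac{\cosh r\theta'}{\cosh\theta'}=\int_0^{a/(1-\epsilon)}\tanh(\theta'+y)\,dy\ge\int_0^a\frac{\tanh(\theta'+y)}{1-\epsilon}\,dy\ge\int_0^a\tanh(\theta+y)\,dy=\psi(a).
$$

The ratio $\cosh(r\omega)/\cosh\omega$ is strictly increasing in $\omega$, so (A.4) gives $\bar\omega\le\theta'$.

(ii) The function $1-\operatorname{sech}$ is convex on $[0,\theta]$ because $\tanh^2\theta=\gamma\le\frac12$. By (A.3) and step (i),

$$
\mathcal E(f,f)\le(1-\epsilon)(1-\rho)(N+b).
$$

On the other hand, $f-1$ is supported on $B$. The Poincaré and Cauchy–Schwarz inequalities give

$$
\mathcal E(f,f)\ge(1-\rho)(1-b)\|f-1\|^2\ge(1-\rho)(1-\epsilon/2)(\sqrt N-\sqrt b)^2 .
$$

Comparing the two bounds yields $\frac\epsilon2(N+b)\le2\sqrt{Nb}$, and so $N\le16\epsilon^{-2}b$. ∎

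A lower bound on a Laplace transform does not by itself give the matching lower-tail bound, because it may be produced by a mixture of very early and rather late exits. We therefore split the exit into stages and choose the Laplace parameter adaptively at each stage. Put $K=\lceil8\epsilon^{-5}\rceil$.

**Lemma A.2.** *Let $\lambda\ge1/\epsilon$, and let $\xi_1,\dots,\xi_K\ge-1$ be real random variables adapted to a filtration $(\mathcal F_k)$. Suppose that*

$$
\mathbb E[e^{-j\epsilon\lambda\xi_k}\mid\mathcal F_{k-1}]\ge e^{-\lambda}\qquad\text{for all }1\le j,k\le K.
$$

*Then $\mathbb P(\xi_1+\dots+\xi_K\le\epsilon K)\ge e^{-(1+5\epsilon)K\lambda}$.*

*Proof.* The event $\xi_k>2/\epsilon$ contributes at most $e^{-2\lambda}$ to each expectation. Hence

$$
\mathbb E[e^{-j\epsilon\lambda\xi_k};\ \xi_k\le2/\epsilon\mid\mathcal F_{k-1}]\ge\tfrac12e^{-\lambda}\ge e^{-(1+\epsilon)\lambda}. \tag{A.5}
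$$

Let $G(x)=\epsilon x+\epsilon^3x_+^2/4$. For $x\le2K/\epsilon$, the integer $j(x)=\lceil G'(x)/\epsilon\rceil$ lies in $[1,K]$. For $-1\le\xi\le2/\epsilon$, Taylor's formula gives

$$
G(x+\xi)\le G(x)+G'(x)\xi+\epsilon\le G(x)+j(x)\epsilon\xi+2\epsilon .
$$

Let $S_k=\xi_1+\dots+\xi_k$. Restrict to the event that every $\xi_k\le2/\epsilon$, and apply (A.5) successively with $j=j(S_{k-1})$. This gives

$$
\mathbb Ee^{-\lambda G(S_K)}\ge e^{-(1+3\epsilon)K\lambda}.
$$

We always have $G(S_K)\ge-\epsilon K$. When $S_K>\epsilon K$, we have $G(S_K)\ge\epsilon^5K^2/4\ge2K$. Therefore

$$
e^{\epsilon K\lambda}\,\mathbb P(S_K\le\epsilon K)\ge e^{-(1+3\epsilon)K\lambda}-e^{-2K\lambda}\ge e^{-(1+4\epsilon)K\lambda}. \qquad ∎
$$

**Proposition A.3.** *Let $\pi(B)\le\epsilon/2$, $T>0$ and $\ell\ge K/\epsilon$. For all $x$ outside a set of $\pi$-measure at most $(16K\epsilon^{-2})^Ke^{-(1-\epsilon)^2\Lambda(T,\ell)}$,*

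$$
\mathbb P_x\big(\sigma_B\le(1+\epsilon)T\big)\ge e^{-(1+5\epsilon)\ell}.
$$

*Proof.* Put $s_j=j\epsilon\ell/T$ for $1\le j\le K$, and $B_0=B$. Let $B_k$ consist of the states $x\in B_{k-1}$ for which

$$
\mathbb E_xe^{-s_j\sigma_{B_{k-1}}}<e^{-(s_jT+\ell)/K}\qquad\text{for some }j. \tag{A.6}
$$

Write $s_j=\psi(a)$ with $a>0$. By (3.1), the right side of (A.6) is at most $\exp(-a\Lambda(T,\ell)/(2\theta K))$. Lemma A.1, Markov's inequality and a union bound over $j$ give

$$
\pi(B_k)\le16K\epsilon^{-2}e^{-(1-\epsilon)^2\Lambda(T,\ell)/K}\,\pi(B_{k-1}).
$$

Thus $B_K$ has the required measure.

Start at $x\notin B_K$ and wait successively until the chain is outside $B_{K-1},B_{K-2},\dots,B_0$. Let $t_1,\dots,t_K\ge0$ be the durations of these stages. The stage that waits to leave $B_{k-1}$ starts outside $B_k$, where (A.6) fails. This includes states already outside $B_{k-1}$, for which the duration is zero.

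By the strong Markov property, Lemma A.2 applies to $\xi_k=Kt_k/T-1$ with $\lambda=\ell/K$. The event in its conclusion implies $\sigma_B\le\sum_kt_k\le(1+\epsilon)T$. ∎

### A.3 Extremal chains

For $n_1,n_2\ge2$, define the *two-armed walk* on $\{-n_1,\dots,n_2\}$ as follows.

- From a nonzero interior state, it steps towards $0$ with probability $p$ and away with probability $q$.
- From an endpoint, it steps inwards with probability $v$ and otherwise stays.
- From $0$, it steps to each neighbour with probability $v/5$ and otherwise stays.

**Lemma A.4.** *The two-armed walk is reversible, with $\|P-\Pi\|\le\rho$ and $\pi(0)=5/7$. The endpoint of an arm of length $n$ has mass $\frac17e^{-2\theta(n-1)}$, and every state of that arm has at least $v$ times this mass. Started from that endpoint,*

$$
\mathbb Ee^{-\psi(a)\tau_0}\le e^{-an},\qquad a>0. \tag{A.7}
$$

*For $x_0\in\{-n_1,0\}$,*

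$$
P^t(x_0,n_2)\le\frac{\pi(n_2)}{\pi(0)}\,e^{t\psi(a)-a(|x_0|+n_2)}. \tag{A.8}
$$

*Proof.* Give each nonzero interior state $x$ the mass $\frac v{7p}e^{-2\theta(|x|-1)}$. Together with the stated masses, this satisfies detailed balance, and each arm has total mass $1/7$.

For a birth–death chain, the increments $g(x)=f(x+1)-f(x)$ of an eigenfunction with eigenvalue $\lambda$ satisfy

$$
\lambda g(x)=P(x+1,x+2)g(x+1)+\big(1-P(x,x+1)-P(x+1,x)\big)g(x)+P(x,x-1)g(x-1), \tag{A.9}
$$

with terms outside the state space omitted. Give an edge at distance $j$ from $0$ the weight $e^{\theta j}$. For nonconstant $f$, evaluate (A.9) at an edge that maximises $|g|$ divided by the weight.

At an edge touching $0$ or an endpoint, this gives $|\lambda|\le q+\sqrt{pq}$, where we use $v/5\le q$. At any other edge it gives $|\lambda|\le qe^\theta+pe^{-\theta}$. Both bounds are at most $\rho$.

Let $Y_t$ be the distance from the starting endpoint. Since $1-v+ve^a\le pe^a+qe^{-a}$, the process $e^{aY_t-t\psi(a)}$ stopped at $\tau_0$ is a bounded supermartingale. This proves (A.7).

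It follows that $P^t(n_2,0)\le e^{t\psi(a)-an_2}$, and reversibility gives (A.8) for $x_0=0$. For $x_0=-n_1$, condition on $\tau_0$ and use (A.7) again. ∎

The nonreversible example joins the winning streak chain to its time reversal (see Levin and Peres, 2017).

**Lemma A.5.** *For $n_1\ge0$ and $n_2\ge1$, there is a chain on $\{-n_1,\dots,n_2\}$ that moves right by at most one per step and satisfies*

$$
\|P-\Pi\|\le\rho,\quad P(n_2,n_2)=1-\gamma,\quad \pi(-n_1)\ge\tfrac12(1-\gamma)^{n_1},\quad\pi(x)\ge\tfrac\gamma2(1-\gamma)^{|x|}.
$$

*Proof.* On $\mathbb Z$, let $\pi(x)=\frac\gamma{2-\gamma}(1-\gamma)^{|x|}$ and $\pi_-=\pi(\,\cdot\mid x\le0)$. From $x<0$, move to $x+1$. From $x\ge0$, move to $x+1$ with probability $1-\gamma$, and otherwise draw the next state from $\pi_-$. Then $\pi$ is stationary.

If $f$ is bounded and $\pi_-(f)=0$, then $Pf(x)$ equals $f(x+1)$ for $x<0$ and $(1-\gamma)f(x+1)$ for $x\ge0$. Hence $\|Pf\|^2=(1-\gamma)\|f\|^2$, which implies $\operatorname{Var}_\pi(Pf)\le(1-\gamma)\operatorname{Var}_\pi(f)$. Adding constants extends this inequality to all bounded $f$.

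Merge each of the sets $\{x\le-n_1\}$ and $\{x\ge n_2\}$ into one state, averaging the transition probabilities under $\pi$. The new operator is $P$ followed by a conditional expectation, so the variance inequality persists. The other properties follow from the construction. ∎

We next hide unknown transitions at a state $y$, using a random two-lift (cf. Bilu and Linial, 2006). Given a symmetric $k\times k$ sign matrix $s$, replace $y$ by $2k$ states $(j,\sigma)$, with $1\le j\le k$ and $\sigma=\pm1$. Spread the initial mass at $y$, and all transitions into $y$ from other states, uniformly over this block. Keep the transitions from $y$ to other states. Within the block, set

$$
P^s\big((j,\sigma),(j',\sigma')\big)=\frac{P(y,y)}k\,\mathbf 1\{\sigma'=s_{jj'}\sigma\}.
$$

**Lemma A.6.** *This operation divides $\pi(y)$ equally over the block. It preserves reversibility and $D_2(\mu\|\pi)$, and*

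$$
\|P^s-\Pi\|\le\max\{\|P-\Pi\|,\ P(y,y)\}.
$$

*Every estimator satisfies*

$$
\max_s\mathbb E_s\|\check P-P^s\|_\infty\ge P(y,y)\,\mathbb E\big(1-2N_y/k^2\big)_+ , \tag{A.10}
$$

*where $N_y$ is the count in the original model. The bound (A.10) also holds for heterogeneous rows, if all rows and the target $P$ are modified with the same $s$.*

*Proof.* The kernel within the block is $P(y,y)$ times a symmetric stochastic matrix. This gives the claims on stationarity and reversibility, and the claim on $D_2$ is immediate.

The space $L^2(\pi)$ is the orthogonal sum of the functions constant on the block and the functions supported on the block with sum zero. Both subspaces are invariant. The operator acts as $P$ on the first and has norm at most $P(y,y)$ on the second.

Now draw $s$ uniformly. The likelihood depends only on those signs $s_{jj'}$ for which a transition between $j$ and $j'$ was observed. These account for at most $2N_y$ ordered pairs.

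For any other pair, the two entries $P^s((j,1),(j',\pm1))$ are $P(y,y)/k$ and $0$, and both orders are equally likely given the data. They contribute at least $P(y,y)/k$ to the posterior expected error of row $(j,1)$. Averaging over these $k$ rows proves (A.10). ∎

### A.4 Proofs of main results

**Proof of Theorem 3.1.** Put $\epsilon=\delta/10$ and $\Lambda=\Lambda(T,\ell)$. By increasing $C_\delta$, we may assume that $\Lambda$ and $\ell$ exceed any constant depending on $\delta$.

(i) Take the polynomial $w$ of Lemma A.7 with parameters $(\epsilon T/2,\epsilon\ell/2)$. Put $B=\{x:w(P)\mathbf 1_A(x)<\delta/2\}$. Since $\|w(P)\mathbf 1_A-\pi(A)\|\le2e^{-\epsilon\Lambda/120}$, Chebyshev's inequality gives $\pi(B)\le\epsilon/2$. For $x\notin B$,

$$
\delta/2\le\sum_t|w_t|\,P^t(x,A)\le e^{\epsilon\ell/2}\,\mathbb P_x(\tau_A\le\epsilon T).
$$

Hence $\mathbb P_x(\tau_A\le\epsilon T)\ge e^{-\epsilon\ell}$.

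(ii) Apply Proposition A.3 to $B$ with parameters $(1-6\epsilon)(T,\ell)$. Outside a set of measure at most $(16K\epsilon^{-2})^Ke^{-(1-8\epsilon)\Lambda}$, the chain leaves $B$ by time $(1-\epsilon)T$ with probability at least $e^{-(1-\epsilon)\ell}$. Step (i) and the strong Markov property now give (3.2).

(iii) For the converse, take the two-armed walk with arms of length $n=\lfloor\Lambda/(2\theta)\rfloor+2$, and $A=\{0\}$. By (3.1), some $a>0$ satisfies $an>T\psi(a)+\ell$. By (A.7), an endpoint $x$ has $\mathbb P_x(\tau_0\le T)<e^{-\ell}$. Its mass is at least $e^{-\Lambda-2\theta}/7\ge e^{-\Lambda}/41$. ∎

**Proof of Corollary 3.2.** Put $\epsilon=\delta/4$, $\Lambda=\Lambda(T,\ell)$ and $(\mu_1,\mu_2)=(\mu,\nu)$. Define

$$
\eta_j=D_2(\mu_j\|\pi),\qquad\alpha_j=\frac{\eta_j/\Lambda+\epsilon}{1-\epsilon}.
$$

Then $\alpha_j\ge\epsilon$ and $\alpha_1+\alpha_2\le1$.

Apply Theorem 3.1 with $\epsilon$ in place of $\delta$ and with parameters $\alpha_j(T,\ell)$. The exceptional set has $\pi$-measure at most $C_\epsilon e^{-\eta_j-\epsilon\Lambda}$. By Cauchy–Schwarz, its $\mu_j$-measure is at most $(C_\epsilon e^{-\epsilon\Lambda})^{1/2}$, which is at most $\frac12$ when $C'_\delta$ is large. Thus

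$$
\mathbb P_{\mu_j}(\tau_A\le\alpha_jT)\ge\tfrac12e^{-\alpha_j\ell}\qquad\text{whenever }\pi(A)\ge\tfrac12. \tag{A.11}
$$

By reversibility,

$$
g(x):=\sum_{t\le\alpha_2T}\frac{\nu P^t(x)}{\pi(x)}=\mathbb E_x\sum_{t\le\alpha_2T}\frac{\nu(X_t)}{\pi(X_t)}.
$$

Let $A=\{g\ge\frac12e^{-\alpha_2\ell}\}$. Then $\mathbb P_\nu(\tau_{A^c}\le\alpha_2T)\le\sum_{A^c}\pi g<\frac12e^{-\alpha_2\ell}$, so (A.11) forces $\pi(A)>\frac12$. The sum in the corollary is at least $\mathbb E_\mu[g(X_{\tau_A});\tau_A\le\alpha_1T]$, which is at least $\frac14e^{-\ell}$ by (A.11). ∎

In the next two proofs, inequalities hold far enough along the sequence, uniformly over the model class. Write $\kappa=\log(T/\gamma)\ge\log2$.

**Proof of Theorem 3.3.** (i) *Sufficiency.* By (A.2), there is a fixed $0<\delta<1/3$ such that

$$
\eta+\zeta-u\le(1-3\delta)\Lambda(T,\ell-u) \tag{A.12}
$$

for $u=0$ and $u=\log d$. By concavity, (A.12) holds for all $u$ in between. By (A.1), we also have $\log d\le\zeta\le2T$, and hence $T\to\infty$.

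Fix $0<\epsilon<1$ and a state $y$. Rank the entries of $P(y,\cdot)$ in decreasing order. Let $k$ be the smallest integer such that the first $k$ entries sum to at least $1-\epsilon$, and put $u=\log k$.

The entries of rank at least $k$ have total mass above $\epsilon$, and each is at most $1/k$. Let $\nu$ be $P(y,\cdot)$ conditioned on these entries. Then

$$
P(y,\cdot)\ge\epsilon\nu,\qquad D_2(\nu\|\pi)\le\zeta-u+\log(1/\epsilon).
$$

By (A.12) and (3.3), Corollary 3.2 applies with parameters $(1-\delta)(T,\ell-u)$. Since $(1-\delta)T\le T-2$, reversibility gives

$$
\sum_{t=1}^{T-1}\mu P^t(y)=\pi(y)\sum_{t=0}^{T-2}\sum_x\frac{\mu P^t(x)P(y,x)}{\pi(x)}\ge\frac\epsilon4\,e^{-\zeta-(1-\delta)(\ell-u)}.
$$

A path visits $y$ at most $T$ times before time $T$. The expected number of paths that do visit is therefore at least

$$
\frac{\epsilon k}{4T}\,e^{\delta(\ell-\log d)}\ge2kT^2,
$$

by (3.3). Apply Lemma A.8 with $n_0=kT^2$, and take a union bound over at most $e^{2T}$ states. This gives $\mathbb P(\|\hat P-P\|_\infty>4\epsilon)\to0$. The loss is at most $2$ and $\epsilon$ is arbitrary, so the first claim follows.

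(ii) *Necessity.* By (A.2), there is a fixed $\delta>0$ such that, for one of $u\in\{0,\log d\}$,

$$
\eta+\zeta-u\ge(1+2\delta)\Lambda(T,\ell-u).
$$

Put $\eta'=\eta-\log(14/v)$, $\zeta'=\zeta-\log(14/v)$ and $u'=\min\{u,\zeta'-4\}\ge0$. Set

$$
n_2=\Big\lfloor\frac{\zeta'-u'}{2\theta}\Big\rfloor\ge2,\qquad k=\max\{1,\lfloor e^{u'}/4\rfloor\}.
$$

If $\eta'\ge4$, take $n_1=\lfloor\eta'/(2\theta)\rfloor$ and $x_0=-n_1$. Otherwise take $n_1=2$ and $x_0=0$. Start the two-armed walk at $x_0$, and apply Lemma A.6 at $y=n_2$, where $P(y,y)=1-v\le\rho$.

The resulting models belong to $\mathcal C_{\rm rev}$. Indeed, every stationary probability is at least $ve^{-\zeta'}/14=e^{-\zeta}$, the initial divergence is $-\log\pi(x_0)\le\eta$, and the number of states is

$$
n_1+n_2+2k\le\zeta/\theta+d/2\le d.
$$

Let $n=|x_0|+n_2$. By construction,

$$
2\theta n=\eta+\zeta-u+O(\kappa),\qquad\log\pi(y)=-\zeta+u+O(\kappa),\qquad\log k=u+O(\kappa).
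$$

By (3.3), $2\theta n>(1+\delta)\Lambda(T,\ell-u)$. So some $a>0$ satisfies $an\ge T\psi(a)+(1+\delta)(\ell-u)$. Now (A.8) gives

$$
\frac{\mathbb EN_y}{k^2}\le\frac{MT\pi(y)}{k^2\pi(0)}\,e^{-(1+\delta)(\ell-u)}=e^{-\delta(\ell-u)+O(\kappa)}\to0 .
$$

The second claim follows from (A.10). ∎

**Proof of Theorem 3.4.** (i) *Sufficiency.* An integer $k$ attaining the maximum in $\gamma(P)$ satisfies $k\le1/\gamma$ and $\|P^k-\Pi\|^2\le1-k\gamma\le(1-\gamma)^k$. Hence $\|P^t-\Pi\|^2\le(1-\gamma)^{t-k}\le4(1-\gamma)^t$. By Cauchy–Schwarz,

$$
\Big|\frac{\mu P^{T-1}(y)}{\pi(y)}-1\Big|\le2e^{(\eta+\zeta)/2}(1-\gamma)^{(T-1)/2}\to0 .
$$

The expected number of paths visiting $y$ before time $T$ is thus at least $e^\ell/2\ge2dT^2$. Also $\log d\le\zeta\le T$. Lemma A.8 with $n_0=dT^2$ and a union bound finish the proof as before.

(ii) *Necessity.* Put $\lambda=-\log(1-\gamma)$ and

$$
n_1=\Big\lfloor\frac{(\eta-\log(4/\gamma))_+}\lambda\Big\rfloor,\qquad n_2=\Big\lfloor\frac{\zeta-\log(4/\gamma)}\lambda\Big\rfloor .
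$$

Start the chain of Lemma A.5 at $-n_1$, and apply Lemma A.6 at $y=n_2$ with $k=1$. All stationary probabilities are at least $e^{-\zeta}$. The initial divergence is at most $\log2+\lambda n_1\le\eta$, and there are at most $2\zeta/\gamma+2\le d$ states. So both models lie in $\mathcal C_{\rm all}$.

Since $\lambda(n_1+n_2)=\eta+\zeta+O(\kappa)>\lambda T$, no path reaches $y$. Thus (A.10) gives risk at least $1-\gamma$. ∎

**Proof of Theorem 3.7.** We use two types of rows on $\{0,\dots,n\}$.

A fraction $1/(3n)$ of the rows start at $0$. They step up with probability $4\gamma$ and down with probability $\gamma$ whenever the step is possible, and otherwise stay. Their stationary distribution is proportional to $4^x$. It gives state $n$ mass at least $3/4$, and the initial divergence is at most $(n+1)\log4\le3n$. Equation (A.9) with weights $2^{-x}$ bounds the modulus of every nontrivial eigenvalue by $1-\gamma$.

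The other rows are stationary and follow the target matrix $P=(1-\gamma)I+\gamma\Pi$. Here $\pi$ gives state $n$ mass $1/(6MT)$ and is uniform on the remaining states.

Both types have holding probability at most $\rho$ at $n$. Apply Lemma A.6 at $y=n$ with $k=1$. The two ensembles obtained have gaps at least $\gamma$, average divergence $\eta\le1$, and

$$
\bar\pi_{\min}\ge\min\Big\{\frac1{3n}\cdot\frac38,\ \frac23\cdot\frac5{6n}\Big\}=\frac1{8n}.
$$

From each state, both types move to one common state with probability at least $1-5\gamma$. Hence $\Delta_\infty\le10\gamma$.

A row of the first type reaches $n$ with probability at most $\binom Tn(4\gamma)^n\le(4e\gamma T/n)^n\le e^{-n}$. Therefore $\mathbb P(N_n>0)\le\frac1{3n}+\frac16\le\frac12$. By (A.10), the risk is at least $(1-\gamma)/2\ge0.45$. ∎

### A.5 Auxiliary technical results

**Lemma A.7.** *For all $T,\ell>0$ there is a polynomial $w(x)=\sum_{0\le t\le T}w_tx^t$ with*

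$$
w(1)=1,\qquad\sum_t|w_t|\le e^\ell,\qquad\max_{|x|\le\rho}|w(x)|\le2e^{-\Lambda(T,\ell)/60}.
$$

*Proof.* If $T<1$, then $\Lambda<2$ and $w=1$ works. For $T\ge1$, rounding $T$ down reduces $\Lambda$ by at most a factor of two. It therefore suffices to treat integer $T$ with $30$ in place of $60$.

Put $n=\min\{T,1+\lfloor\ell/\log3\rfloor\}$ and $k=\lfloor T/n\rfloor$. With $\mathsf T_n$ the Chebyshev polynomial, let

$$
w(x)=\frac{\mathsf T_n((x/\rho)^k)}{\mathsf T_n(\rho^{-k})}.
$$

By the three-term recurrence, the absolute values of the coefficients of $\mathsf T_n$ sum to at most $3^{n-1}$. Also $\mathsf T_n(y)\ge y^n$ for $y\ge1$. Hence $\sum_t|w_t|\le3^{n-1}\le e^\ell$.

Define $\phi>0$ by $\cosh\phi=\rho^{-k}\ge e^{k\gamma/2}$. Then $|w|\le2e^{-n\phi}$ on $[-\rho,\rho]$, and $\phi\ge\max\{k\gamma/2,\sqrt{k\gamma}\}$. Since $nk\ge T/2$ and $n\ge\frac12\min\{T,\ell\}$,

$$
n\phi\ge\max\Big\{\frac{\gamma T}4,\ \frac12\sqrt{\gamma T\min\{T,\ell\}}\Big\}.
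$$

By (A.1), $\Lambda\le4\gamma T+6\sqrt{\gamma T\min\{T,\ell\}}\le28n\phi$. ∎

**Lemma A.8.** *Suppose that a set $S$ of at most $k$ states has $P(y,S)\ge1-\epsilon$. Suppose also that the expected number of paths visiting $y$ before time $T$ is at least $2n_0>0$. Then*

$$
\mathbb P\big(\|\hat P(y,\cdot)-P(y,\cdot)\|_1>4\epsilon\big)\le e^{-n_0/4}+2^k\sum_{n\ge n_0}e^{-2n\epsilon^2}.
$$

*Proof.* The binomial Chernoff bound gives $\mathbb P(N_y<n_0)\le e^{-n_0/4}$.

Generate the paths one after another, reading successive moves out of $y$ from a single i.i.d. sequence with law $P(y,\cdot)$, as in Billingsley (1961). When $N_y>0$, the row $\hat P(y,\cdot)$ is the empirical distribution of the first $N_y$ terms. Moreover,

$$
\tfrac12\|\hat P(y,\cdot)-P(y,\cdot)\|_1\le\epsilon+\max_{A\subset S}\big(P(y,A)-\hat P(y,A)\big).
$$

Apply Hoeffding's inequality to each $A\subset S$ and each initial segment of length $n\ge n_0$, and sum the resulting bounds. ∎
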